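# Regret Matching in Simultaneous-Move Tree Search: Convergence and Almost Sure Failure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monte Carlo tree search for zero-sum games with simultaneous moves places two learners at every node and trains them on sampled returns. It has been conjectured that the search approaches equilibrium when the learners use regret matching. We decide the question for both published forms of this algorithm, and the answers differ: 1) when unplayed actions are evaluated by stored means, the error in every game vanishes with the exploration rate; 2) when they are evaluated by importance weighting, there is a fixed game of depth two in which, almost surely, the output eventually stays a constant distance from equilibrium. The failure occurs for every small constant exploration rate, and also for vanishing rates under which every learner is Hannan consistent.

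## I. Introduction

Games in which both players move at once arise in card play, pursuit-evasion and general game playing. When backward induction is too expensive, a standard method is simultaneous-move Monte Carlo tree search (SM-MCTS) [1], [2]. It simulates the game repeatedly and lets a local learner choose each player's action at each node. The UCB rule can miss the equilibrium even in a matrix game [3]. A common replacement is regret matching [4], which derives from Blackwell's approachability theorem [5].

The known guarantees concern modified searches. Lisý et al. [6] prove convergence when nodes pass averaged returns to their parents. They conjecture that the usual variants, which pass the sampled return, converge as well. Kovařík and Lisý [7] show that Hannan consistency is not enough for the usual search, using a learner designed for that purpose. They give a sufficient condition, *unbiased payoff observations* (UPO), and hypothesize from experiments that Exp3 and regret matching satisfy it. The two papers use different forms of regret matching: [6] evaluates unplayed actions by stored means, while [7] uses importance weighting, following [8]. To our knowledge, neither form has been proved to converge or to fail.

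In this paper, we settle both cases. Our contributions are: 1) the mean-based form converges to subgame-perfect equilibrium when exploration vanishes, and to an approximate one when exploration is small; 2) the importance-weighted form fails on one explicit family of two-stage games, any sufficiently small member of which works for all the exploration schedules we consider. The failure has probability one and persists at all late times. Its size does not shrink with the exploration rate. This refutes the hypothesis of [7] for regret matching.

The counterexample has two timescales, in the sense of [9], although all nodes run the same rule. The norm of a regret vector acts as an inverse step size (see [10]). Exploring a dominated action inflates this norm at a child node, which makes the child slow. Duplicated actions make its equilibrium unstable, so its mean payoff keeps oscillating. The parent follows the oscillation and spends disproportionate time in its high-payoff phases. Our proof that the child leaves its equilibrium follows the two-step scheme of Pemantle [11].

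Section II defines the algorithms, Section III presents the results, and Section IV concludes. Proofs not given in the text are in the Appendix.

## II. Background

### A. Simultaneous-Move Games

A game is a finite tree. At an inner node $h$, Max and Min simultaneously choose actions $i$ and $j$, and play moves to the child $h_{ij}$. A leaf pays $r\in[0,1]$ to Max and $1-r$ to Min. The value $v_h$ of an inner node is the minimax value of the matrix $(v_{h_{ij}})$. The *exploitability* of a strategy in the subgame at $h$ is the amount by which its worst-case payoff falls short of its owner's value.

### B. Regret Matching in Tree Search

Each iteration of SM-MCTS samples a path from the root to a leaf and reports the leaf's payoff $r$ to every node on the path. At each node, Max and Min keep regret vectors $R$ and $Q$, initially zero. Let $\upsilon$ be the uniform distribution. Put $\mathcal{RM}(R)=R^+/\|R^+\|_1$, or $\mathcal{RM}(R)=\upsilon$ if $R^+=0$. On the $n$-th visit to the node, the players independently draw $I\sim p$ and $J\sim q$, where
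$$p=(1-\gamma_n)\mathcal{RM}(R)+\gamma_n\upsilon,\qquad q=(1-\gamma_n)\mathcal{RM}(Q)+\gamma_n\upsilon .$$
The *output* of the search is the empirical distribution of each player's actions at each node.

We write $\Delta$ for a one-step increment and $\mathbb E$ for expectation conditional on the past. The updates below are for Max. Min uses the same rule with her own payoffs.

**Definition 1 (Mean-based update [1], [6]).** Let $\bar r_{ij}$ be the mean of the returns observed so far after the joint action $(i,j)$. Then $\Delta R_i=\bar r_{iJ}-r$ for $i\ne I$, and $\Delta R_I=0$.

**Definition 2 (Importance-weighted update [7]).** For every $i$, $\Delta R_i=r\,\mathbf 1\{I=i\}/p_i-r$.

The rates $\gamma_n\in(0,1]$ are nonincreasing, with $\sum\gamma_n^2=\infty$. By the conditional Borel–Cantelli lemma, every joint action at every node is sampled infinitely often. Growing the tree incrementally with rollouts therefore affects only finitely many iterations and does not change our arguments.

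## III. Regret Matching with Sampled Returns

### A. Mean-Based Updates: Convergence

The mean-based update adds up the returns of each child with equal weights. Fluctuations of these returns cancel, whatever their timing. The stored regrets thus remain close to the regrets in the true matrix of values, and Blackwell's argument tolerates such an error, as in [8].

**Proposition 1.** *Consider a game of depth $D$ with at most $K$ actions per player at each node. Let $\gamma_\infty=\lim\gamma_n$, and define*
$$\eta_0=0,\qquad \eta_k=\eta_{k-1}+\sqrt{K(2\eta_{k-1}+\gamma_\infty)} .$$
*Under the mean-based update, the following holds almost surely at every node $h$ of height at most $k$. The mean return is asymptotically within $\eta_k$ of $v_h$, and each player's output has asymptotic exploitability at most $2\eta_k$ in the subgame at $h$.*

The error is zero if $\gamma_\infty=0$, and is $O_{K,D}(\gamma_\infty^{2^{-D}})$ in general.

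### B. Importance-Weighted Updates: Failure

We define a game $G_\delta$ with two inner nodes. At the root, both players have actions $1,2$, with outcomes
$$\begin{pmatrix}\text{child}&1/4\\ 1/4&1/2\end{pmatrix}.$$
At the child, both have actions $0,1,\dots,5$, and Max receives
$$\tfrac12+\delta d_id_j+\tfrac1{10}\big(b_i\mathbf 1\{j=0\}-b_j\mathbf 1\{i=0\}\big),\tag{1}$$
where
$$d=(\tfrac{15}2,\tfrac12,-2,-2,-2,-2),\qquad b=(0,4,\tfrac14,\tfrac14,\tfrac14,\tfrac14).$$
We call actions $1,\dots,5$ *good*. Actions $2,\dots,5$ are duplicates. Exchanging the players at the child only changes the sign of $\delta$.

Since $\langle b,d\rangle=0$, the distribution $b/5$ guarantees $1/2$ to either player at the child. The root therefore has value $3/8$, and each player's unique optimal strategy there is $(1/2,1/2)$.

Throughout, $\delta>0$ is a sufficiently small constant, and
$$\gamma_n=\gamma n^{-a},\quad\text{where either } a=0,\ 0<\gamma\le\delta^3,\quad\text{or } 0<a<\tfrac15,\ 0<\gamma\le1.\tag{2}$$
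The letters $c,C$ denote positive absolute constants, independent of $\delta,\gamma,a$. Statements involving $o(\cdot)$ or "eventually" hold almost surely as time grows. Put
$$\Gamma_n=\sum_{j\le n}\gamma_j,\qquad N_n=n^{(1+a)/2}\log(n+1).$$
Then $n\gamma_n\le\Gamma_n\le\frac54n\gamma_n$ and $N_n=o(\Gamma_n)$. Eventually $\gamma_n\le\delta^3$.

**Lemma 1.** *A martingale whose $n$-th increment eventually has conditional variance at most $C/\gamma_n$ is $o(N_n)$. For each learner in $G_\delta$, this applies to the martingale part of its regret vector $R$. Moreover, $\sum_{j\le n}\|\Delta R(j)\|^2=o(N_n^2)$, and eventually $\|R(n)^+\|\le C\Gamma_n$.*

The proof works for arbitrary adapted rewards, so the learners are Hannan consistent when $a>0$.

#### 1) Oscillation on the slow timescale

We first study the child, indexed by its own visit count $n$. Let $\frac12+\pi_n$ be the conditional mean payoff of its $n$-th visit. Define
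$$\sigma_1=\langle d,\mathcal{RM}(R)\rangle,\qquad \sigma_2=\langle d,\mathcal{RM}(Q)\rangle,$$
which vanish at the equilibrium $b/5$. Set $m=\frac32$, $L=\frac{13}4$, $\beta=\frac1{60}$ and $\theta=1-\gamma_n$. On good actions, $b_i=L+md_i$.

**Lemma 2.** *Eventually $R_0,Q_0<0$ and $c\Gamma_n\le\|R^+\|,\|Q^+\|\le C\Gamma_n$. The regrets of duplicates differ by $o(\Gamma_n)$. Eventually, for all good $i$,*
$$\begin{aligned}
\pi_n&=\delta\theta^2\sigma_1\sigma_2+\beta\gamma_n\theta m(\sigma_1-\sigma_2),\\
\mathbb E\Delta R_i&=\delta\theta\sigma_2d_i+\beta\gamma_nb_i-\pi_n,\\
\mathbb E\Delta Q_i&=-\delta\theta\sigma_1d_i+\beta\gamma_nb_i+\pi_n .
\end{aligned}\tag{3}$$
*There is a sequence $\hat\pi_n\in[-0.1,0.1]$, determined before visit $n$, such that eventually*
$$|\hat\pi_n-\pi_n|=o(N_n/\Gamma_n),\qquad|\hat\pi_{n+1}-\hat\pi_n|\le C\delta^2/\Gamma_n.\tag{4}$$

So the child's mean payoff moves slowly. The next lemma shows that the child cannot settle at its equilibrium.

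**Lemma 3.** *Eventually $|\sigma_1|+|\sigma_2|\ge c$.*

As a result, the child's average payoff is nearly correct, but its conditional mean payoff keeps varying.

**Proposition 2.** *Eventually*
$$\Big|\frac1n\sum_{j\le n}\pi_j\Big|\le C\delta^3,\qquad \frac1n\sum_{j\le n}\pi_j^2\ge c\delta^2 .$$

#### 2) Tracking on the fast timescale

At iteration $t$, let $x_t$ and $y_t$ be the probabilities with which Max and Min choose action 1 at the root. Let $n(t)$ be the index of the child's next visit, and put
$$g_t=\tfrac12+\pi_{n(t)},\qquad \hat g_t=\tfrac12+\hat\pi_{n(t)},\qquad \mu_t=\frac1{4\hat g_t}.$$
If the child were a leaf with payoff $\hat g_t$, both players would choose action 1 with probability $\mu_t$ in equilibrium. The root follows this moving equilibrium.

**Proposition 3.** *For every smooth function $\varphi$ on $(0,1)$, the three sums*
$$\sum_{s\le t}(x_s-\mu_s)\varphi(\mu_s),\qquad\sum_{s\le t}(y_s-\mu_s)\varphi(\mu_s),\qquad\sum_{s\le t}(x_sy_s-\mu_s^2)\varphi(\mu_s)$$
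*are $o(t)$. Moreover, eventually $n(t)\ge t/5$.*

We can now compute the output. Iteration $s$ visits the child with probability $x_sy_s$. The martingale law of large numbers and Proposition 3 give
$$\sum_{s\le t:\ \text{child visited}}\varphi(\mu_s)=\sum_{s\le t}\mu_s^2\varphi(\mu_s)+o(t).$$
Take $\varphi(\mu)=\mu^{-2}$ and then $\varphi(\mu)=\mu^{-1}$. By (4),
$$t=16\sum_{j\le n(t)}(\tfrac12+\pi_j)^2+o(t),\qquad \sum_{s\le t}\mu_s=4\sum_{j\le n(t)}(\tfrac12+\pi_j)+o(t).$$
Either player's empirical frequency $f_t$ of action 1 equals $t^{-1}\sum_{s\le t}\mu_s+o(1)$. Let $\overline{\pi}$ and $\overline{\pi^2}$ denote averages over $j\le n(t)$. Then
$$\frac12-f_t=\frac{\overline\pi+2\overline{\pi^2}}{1+4\overline\pi+4\overline{\pi^2}}+o(1).$$
By Proposition 2, the right side is eventually at least $c\delta^2$.

A root strategy that chooses action 1 with probability $f<1/2$ has exploitability at least $(1/2-f)/4$. Min attains this against Max by choosing column 1 and playing optimally at the child. Max attains it against Min by choosing row 2. We have proved our main result.

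**Proposition 4.** *There are absolute constants $c,\delta_0>0$ with the following property. Fix $0<\delta\le\delta_0$, and run SM-MCTS with importance-weighted regret matching on $G_\delta$, using any schedule (2). Almost surely, at all sufficiently late iterations, both players' outputs have exploitability at least $c\delta^2$.*

Averaging the mixed strategies changes $f_t$ by $o(1)$, and removing the exploration samples changes it by $O(\delta^3)$. These alternative outputs therefore fail too.

By [7, Theorem 5.12], an $\varepsilon$-Hannan consistent, $\varepsilon$-UPO learner with guaranteed exploration yields an $O(\varepsilon)$-equilibrium in games of fixed depth. Hence there is a constant $\varepsilon>0$ such that regret matching is not $\varepsilon$-UPO for any sufficiently small exploration rate.

## IV. Conclusion

The two forms of regret matching used in simultaneous-move tree search have different limits. The mean-based form is sound without averaging the propagated returns. The importance-weighted form can turn the oscillation of a child into a permanent bias at its parent, even when every learner has vanishing average regret. We have not optimized the constant in Proposition 4. Exploration exponents $a\ge1/5$, and the best dependence on $\gamma_\infty$ in Proposition 1, are left for future work.

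## Appendix: Proofs

### A. Proof of Proposition 1

We use induction on $k$, with leaves as the base case. Fix a node $h$, write $v_{ij}=v_{h_{ij}}$ and $\eta=\eta_{k-1}$, and index time by visits to $h$. Define the true regrets
$$T_i(n)=\sum_{s<n}(v_{iJ_s}-v_{I_sJ_s}).$$
Then
$$R_i(n)-T_i(n)=\sum_{s<n:\,I_s\ne i}(\bar r_{iJ_s}(s)-v_{iJ_s})-\sum_{s<n:\,I_s\ne i}(r_s-v_{I_sJ_s}).$$
By induction, the first sum is at most $(\eta+o(1))n$ in absolute value. Group the second sum by joint action. The group of $(i',j)$ equals its number of visits times $\bar r_{i'j}(n)-v_{i'j}$, so the same bound holds. Thus $\|R-T\|_1\le K(2\eta+o(1))n$.

Let $u_i=\sum_jv_{ij}q_j$ and $z=\mathcal{RM}(R)$. We have $\mathbb E\Delta T=u-\langle p,u\rangle\mathbf 1$ and $\langle R^+,u-\langle z,u\rangle\mathbf 1\rangle=0$. Therefore
$$\langle T^+,\mathbb E\Delta T\rangle\le\|T-R\|_1+\gamma_n\|T^+\|_1\le K(2\eta+\gamma_\infty+o(1))n .$$
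Now sum the inequality $\Delta\|T^+\|^2\le2\langle T^+,\Delta T\rangle+K$. The martingale part has increments of order $n$, so it is $o(n^2)$. This gives
$$\limsup_n\max_iT_i(n)/n\le\rho:=\sqrt{K(2\eta+\gamma_\infty)},$$
and the same holds for Min.

Let $\bar p,\bar q$ be the empirical distributions, and let $\bar v$ be the average of $v_{I_sJ_s}$. Up to $o(1)$,
$$\bar v-\rho\le\min_j(\bar p^{\top}v)_j\le v_h\le\max_i(v\bar q)_i\le\bar v+\rho .$$
So the mean return is asymptotically within $\rho+\eta=\eta_k$ of $v_h$. Each output loses at most $2\rho$ at $h$ and at most $2\eta$ below it. ∎

### B. Proof of Lemma 1

Since $\sum1/(\gamma_nN_n^2)<\infty$, the first claim follows from martingale convergence and Kronecker's lemma. Let $u$ be the vector of conditional mean rewards of the learner's actions. Definition 2 gives
$$\mathbb E\Delta R=u-\langle p,u\rangle\mathbf 1,\qquad\langle p,\Delta R\rangle=0,\tag{5}$$
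together with $\|\Delta R\|\le C/\gamma_n$, $\mathbb E\|\Delta R\|\le C$ and $\mathbb E\|\Delta R\|^2\le C/\gamma_n$.

The series $\sum\|\Delta R\|^2/N_n^2$ and $\sum\|\Delta R\|^2/\Gamma_n^2$ have finite expectation. By Kronecker's lemma,
$$\sum_{j\le n}\|\Delta R(j)\|^2=o(N_n^2),\qquad\sum_{j\le n}\|\Delta R(j)\|^2/\Gamma_j=o(\Gamma_n).$$
When $R^+\ne0$, put $\xi=\langle R^+,\Delta R\rangle/\|R^+\|$. Then
$$\xi\le\Delta\|R^+\|\le\xi+\frac{\|\Delta R\|^2}{2\|R^+\|},\qquad
\mathbb E\xi=\gamma_n\frac{\|R^+\|_1}{\|R^+\|}\langle\mathcal{RM}(R)-\upsilon,u\rangle.\tag{6}$$
In particular $\mathbb E\xi\le C\gamma_n$, and the martingale part of $\sum\xi$ is $o(\Gamma_n)$. Take the last $j\le n$ with $\|R(j)^+\|\le\Gamma_j$. Its increment is $o(\Gamma_n)$, and summing (6) over the later steps proves the last claim. ∎

### C. Proof of Lemma 2

We argue for Max; the case of Min is symmetric. By (1), every good action beats action 0 by at least $1/40-C\delta$ against every column. Lemma 1 gives $R_0\le C\Gamma_n-n/50+o(n)<0$ eventually. The difference between the regrets of two duplicates is a martingale, so it is $o(N_n)$.

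Once $Q_0<0$, Min's distribution is a mixture of good actions and $\upsilon$. Against a good column $j$, a good row earns $\frac12+O(\delta)$, while $\upsilon$ earns $\frac12-\beta b_j$. Against $\upsilon$, a good row $i$ earns $\frac12+\beta b_i$, while $\upsilon$ earns $\frac12$. Hence $u_i-\langle\upsilon,u\rangle\ge c$ for all good $i$. By (6),
$$\|R(n)^+\|\ge c\sum_{j<n:\,R(j)^+\ne0}\gamma_j-o(\Gamma_n).\tag{7}$$

Suppose $R(n)^+=0$ for infinitely many $n$. Along these $n$, (7) shows that all but $o(n)$ of the earlier visits used $p=\upsilon$. Then (5) gives $R_1(n)\ge cn-o(n)>0$, a contradiction. So $R^+\ne0$ eventually, and (7) gives $\|R^+\|\ge c\Gamma_n$.

From then on, $p_0=q_0=\gamma_n/6$. Since $\sum_id_i=0$ and $b_i=L+md_i$ on good actions,
$$\langle p,d\rangle=\theta\sigma_1,\qquad\langle q,d\rangle=\theta\sigma_2,\qquad\langle p-q,b\rangle=\theta m(\sigma_1-\sigma_2).$$
Substituting into (1) and (5) gives (3).

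Let $\hat R,\hat Q$ be $R,Q$ minus their martingale parts. Compute $\hat\sigma_1,\hat\sigma_2$ from their good coordinates as we computed $\sigma_1,\sigma_2$, using the value 0 if no good coordinate is positive. Define $\hat\pi_n$ by the first line of (3) with $\hat\sigma$ in place of $\sigma$. Then $|\hat\pi_n|\le4\delta+1/16\le0.1$.

The map $\mathcal{RM}$ is $C/\Gamma_n$-Lipschitz on vectors with $\|R^+\|\ge c\Gamma_n$. By (3), the good coordinates of $\hat R,\hat Q$ move by at most $C\delta$ per visit. Thus eventually
$$|\hat\sigma_k-\sigma_k|=o(N_n/\Gamma_n),\qquad|\Delta\hat\sigma_k|\le C\delta/\Gamma_n.\tag{8}$$
The formula for $\pi_n$ is $C\delta$-Lipschitz in $\sigma$ and $C$-Lipschitz in $\gamma_n$. Also $|\Delta\gamma_n|\le\gamma_n/n\le C\gamma_n^2/\Gamma_n$. This proves (4). ∎

### D. Proof of Lemma 3

*Coordinates.* Put
$$A_1=\tfrac15\sum_{i\ge1}b_iR_i,\qquad B_1=\tfrac15\sum_{i\ge1}d_iR_i,$$
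and define $A_2,B_2$ from $Q$ in the same way. On good actions, $b$ and $d$ are orthogonal, have squared norm $5L$, and sum to $5$ and $-5m$ respectively. So (3) gives
$$\begin{aligned}
\mathbb E\Delta A_1&=\beta L\gamma_n-\pi_n,&\qquad\mathbb E\Delta B_1&=L\delta\theta\sigma_2+m\pi_n,\\
\mathbb E\Delta A_2&=\beta L\gamma_n+\pi_n,&\mathbb E\Delta B_2&=-L\delta\theta\sigma_1-m\pi_n.
\end{aligned}\tag{9}$$
In particular,
$$A_1+A_2=(2\beta L+o(1))\Gamma_n.\tag{10}$$
Define the convex functions $e_k=\sqrt{A_k^2+B_k^2}-A_k$, and set
$$\kappa_n=\frac{2m^2\beta\gamma_n}{L\delta},\qquad V=(1+\kappa_n)e_1+e_2,\qquad Y_n=V/\Gamma_n .$$
Eventually $\kappa_n\le C\delta^2$.

The vectors $b,d$ span the plane of good-action vectors that are constant on duplicates. By Lemma 2, the good parts of $R$ and $Q$ lie within $o(\Gamma_n)$ of this plane and have norm at least $c\Gamma_n$.

Let $\epsilon_0$ be a small absolute constant. When $Y_n\le\epsilon_0$, both good parts make a small angle with $b$. All good regrets then lie between $c\Gamma_n$ and $C\Gamma_n$. Since $b_i-md_i=L$, we have $\sigma_k=LB_k/(A_k-mB_k)$. Hence
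$$\frac{B_k}{A_k}=\frac{\sigma_k}{L+m\sigma_k},\qquad e_k=\frac{A_k\sigma_k^2}{2L^2}\big(1+O(|\sigma_k|)\big).\tag{11}$$
Thus $Y_n$ is comparable to $\|\sigma\|^2$ in this region.

Conversely, $\sigma_1=\frac52\mathcal{RM}(R)_1-2$, and likewise for $\sigma_2$. A small $\|\sigma\|$ therefore forces both angles to be small, and then $Y_n\le C\|\sigma\|^2$. It suffices to prove $\liminf Y_n\ge\epsilon_0$.

*Drift when $Y_n\le\epsilon_0$.* Let $\psi=\arctan(B_1/A_1)$. The inner product of $\nabla e_1$ with the drift (9) is
$$(\cos\psi-1)(\beta L\gamma_n-\pi_n)+\sin\psi\,(L\delta\theta\sigma_2+m\pi_n).$$
By (11), $(L+m\sigma_1)\sin\psi=\sigma_1\cos\psi$. After substituting (3) for $\pi_n$, the terms containing $\delta$ therefore add up to exactly
$$\delta\theta\sigma_1\sigma_2\,(\theta+\gamma_n\cos\psi-\gamma_nm\sin\psi).$$
Expand the remaining terms using $\psi=\sigma_1/L+O(\sigma_1^2)$. The inner product becomes
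$$\delta\theta\sigma_1\sigma_2+\frac{\beta\gamma_n}{L}\Big[\theta m^2\sigma_1(\sigma_1-\sigma_2)-\frac{\sigma_1^2}2\Big]+O(\gamma_n\|\sigma\|^3).$$
For $e_2$, exchange the indices and replace $\delta$ by $-\delta$.

The weight $\kappa_n$ cancels the leading mixed terms. Since $m^2-\frac12=\frac74$, the first-order drift of $V$ is
$$\frac{\beta\gamma_n}L\Big(\frac74+O(\|\sigma\|+\delta^2)\Big)\|\sigma\|^2 .$$
On the other hand, (10) and (11) give
$$V\le\frac{\beta\Gamma_n}L\big(1+O(\|\sigma\|+\delta^2)+o(1)\big)\|\sigma\|^2 .$$
For small $\epsilon_0$ and $\delta$, the first-order drift is thus at least $\frac32\gamma_nV/\Gamma_n$.

In this region all good actions have probability at least $c$, so $A_k$ and $B_k$ have bounded increments. The second-order remainder of $V$ is nonnegative by convexity. With probability $p_2\approx1/20$, Max draws action 2. Then $\Delta B_1=r(\frac32-\frac2{5p_2})\le-c$, because all payoffs exceed $1/20$. The Hessian of $e_1$ is the quadratic form
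$$(\cos\psi\,\Delta B_1-\sin\psi\,\Delta A_1)^2\big/\sqrt{A_1^2+B_1^2},$$
so the remainder is at least $c/\Gamma_n$ on this event.

Finally, $\gamma_n/\Gamma_n\ge4/(5n)$ and $|\Delta\kappa_n|\le C\delta^2/n$. We conclude that eventually, whenever $Y_n\le\epsilon_0$,
$$\mathbb E\Delta Y_n\ge\frac{Y_n}{4n}+\frac c{\Gamma_n^2},\qquad|\Delta Y_n|\le C\Big(\frac{\sqrt{Y_n}}{\Gamma_n}+\frac1{\Gamma_n^2}\Big).\tag{12}$$

*Escape.* Fix a large deterministic $n_1$. Let $\zeta$ be the first $n\ge n_1$ at which $Y_n\le\epsilon_0$ but the conditional law of $\Delta Y_n$ violates (12). This is a stopping time, and $\Pr(\zeta<\infty)\to0$ as $n_1\to\infty$.

Start from any time $n\ge n_1$, and stop when $Y>\epsilon_0$ or $\zeta$ has been reached. We claim that stopping has conditional probability at least $1/2$.

Let $\nu_n=n/\Gamma_n^2$, which decreases to zero for large $n$, and let $H$ be a large constant. By (12), $Y_n/\nu_n$ has drift at least $c/n$, and it has bounded increments while it is below $2H$. Since $\sum1/n=\infty$, optional stopping shows that it reaches $2H$ almost surely, unless we stop first.

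While $H\nu_n\le Y_n\le\epsilon_0$, (12) gives $|\Delta Y_n|/Y_n\le C/\sqrt{Hn}$. Using $(1+z)^{-1}\le1-z+2z^2$ for $|z|\le1/2$, we obtain
$$\mathbb E\Delta\frac1{Y_n}\le-\frac1{4nY_n}+\frac C{HnY_n}\le-\frac1{8nY_n}.$$
So $1/Y_n$ is a nonnegative supermartingale in this range, with drift at most $-1/(8n\epsilon_0)$. It must leave the range unless we stop first. Starting from $Y_n\ge2H\nu_n$, an exit at the lower end at least doubles $1/Y$. This has probability at most $1/2$, which proves the claim.

By Lévy's zero–one law, $Y_n>\epsilon_0$ infinitely often, almost surely on $\{\zeta=\infty\}$.

*No return.* The martingale
$$\sum_{n\ge n_1}(\Delta Y_n-\mathbb E\Delta Y_n)\mathbf 1\{Y_n\le\epsilon_0,\ n<\zeta\}$$
converges, because $\sum\Gamma_n^{-2}<\infty$. The drift of $Y$ below $\epsilon_0$ is nonnegative. At every late step,
$$Y_{n+1}\ge(1-C/n)Y_n-C/(\gamma_n\Gamma_n),$$
so an excursion below $\epsilon_0$ begins at $\epsilon_0-o(1)$. Hence $\liminf Y_n\ge\epsilon_0$ on $\{\zeta=\infty\}$. Let $n_1\to\infty$. ∎

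### E. Proof of Proposition 2

Since $b\ge0$, Lemma 2 gives $A_k\le C\Gamma_n$. With (10), this yields $|A_1|\le C\Gamma_n$. Summing the first equation of (9) gives $|\sum_{j\le n}\pi_j|\le C\Gamma_n\le C\delta^3n$.

For the second claim, consider a window of $\lceil\lambda\Gamma_n/\delta\rceil$ visits starting at a large $n$, where $\lambda$ is a small absolute constant. Its length is at most $n$. By Lemma 3 and symmetry, we may assume $|\sigma_2|\ge2c_1$ at its start, for an absolute $c_1>0$. By (8), if $\lambda$ is small, $\sigma_2$ keeps its sign and satisfies $|\sigma_2|\ge c_1$ throughout the window.

Suppose that $|\sigma_1|\le c_2$ throughout, for a small $c_2$. Then $|B_1|\le Cc_2\Gamma_n$ throughout, by (11). But by (9), the drift of $B_1$ is
$$\delta\theta\sigma_2(L+m\theta\sigma_1)+O(\gamma_n),$$
which has a fixed sign and magnitude at least $\delta c_1$. So $B_1$ changes by at least $(\lambda c_1-o(1))\Gamma_n$. This is a contradiction for a small enough absolute $c_2$.

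Thus $|\sigma_1|>c_2$ somewhere in the window. By (8), $|\sigma_1|\ge c_2/2$ on at least a fraction $c$ of it. At those visits, (3) gives $|\pi_j|\ge c\delta$. Partitioning time into consecutive windows completes the proof. ∎

### F. Proof of Proposition 3

Here $R$ and $Q$ are the regret vectors at the root. Dropping the index $t$, (5) gives
$$\mathbb E\Delta R=(gy-\tfrac14)\,(1-x,\,-x),\qquad\mathbb E\Delta Q=(\tfrac14-gx)\,(1-y,\,-y).\tag{13}$$

*Step 1: the child is visited often.* Let $w_{ij}$ be the sum, up to time $t$, of the conditional probabilities of the joint action $(i,j)$. Eventually $g=\frac12+O(\delta)$. By (13), up to errors of at most $C\delta t$,
$$4R_1=w_{21}-w_{22},\quad4Q_1=w_{22}-w_{12},\quad4R_2=w_{12}-w_{11},\quad4Q_2=w_{11}-w_{21}.$$
All four regrets are at most $C\delta^3t$ by Lemma 1. Hence $|w_{ij}-t/4|\le C\delta t$, and eventually $n(t)\ge t/5$. We may therefore use (4) with $N_t,\Gamma_t$ in place of $N_{n(t)},\Gamma_{n(t)}$.

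*Step 2: positive regrets.* We first show that $\langle p,R\rangle\ge0$ at all times. This holds initially, and by (5) an update leaves the inner product with the old $p$ unchanged. If the updated vector is nonnegative, the claim is clear. Otherwise it has one negative and one positive entry. The new $p$ puts at least as much weight on the positive entry as the old one did, so the claim persists.

In particular, $R_1<0$ implies $R_2>0$, and hence $x=\gamma_t/2$. In all cases,
$$x|R_1|\le\|R^+\|+\gamma_t\|R\|.\tag{14}$$

Let $\varepsilon=\gamma_t/2$, and define
$$\Lambda_\varepsilon(R)=\begin{cases}\sqrt{(1-2\varepsilon)(R_1^2+R_2^2)+\varepsilon(R_1+R_2)^2},&R\ge0,\\[2pt] \big[(1-\varepsilon)\max_iR_i+\varepsilon\min_iR_i\big]^+/\sqrt{1-\varepsilon},&\text{otherwise.}\end{cases}$$
The function $\Lambda_\varepsilon^2$ is continuously differentiable and piecewise quadratic with bounded coefficients. Its gradient is a multiple of $p$. By (5),
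$$\Lambda_\varepsilon(R+\Delta R)^2\le\Lambda_\varepsilon(R)^2+C\|\Delta R\|^2.$$
The definition also gives $|\partial_\varepsilon\Lambda_\varepsilon|\le C\|R\|$ and $\|R^+\|\le C(\Lambda_\varepsilon(R)+\gamma_t\|R\|)$. The same facts hold for $Q$.

Put $W_t=\|R\|+\|Q\|$ and $P_t=\|R^+\|+\|Q^+\|$. Induction on $t$ yields
$$\Lambda_\varepsilon(R(t))\le C\Big(\sum_{s<t}\|\Delta R(s)\|^2\Big)^{1/2}+C\sum_{s\le t}\frac{\gamma_sW_s}s .$$
Let $M_t=\max_{s\le t}W_s/s^{4/5}$. By Lemma 1,
$$P_t\le o(N_t)+CM_t\gamma_tt^{4/5}.\tag{15}$$

*Step 3: all regrets are small.* Define
$$\omega_t=\frac{\mu_t}{1-\mu_t},\qquad U_t=-\omega_t(R_1+Q_1)-(R_2+Q_2).$$
Since $c\le\omega_t\le C$,
$$cW_t\le U_t+CP_t.\tag{16}$$

If $g$ were equal to $\hat g$, (13) would give
$$\mathbb E\langle(\mu,1-\mu),\Delta R+\Delta Q\rangle=\hat g(y-\mu)(\mu-x)+\hat g(\mu-x)(\mu-y)=0 .$$
So, with $\omega_t$ held fixed, the drift of $U_t$ is $o(N_t/\Gamma_t)$ by (4).

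The coefficient $\omega_t$ changes only when the child is visited. This has probability $xy$, and the change is at most $C\delta^2/\Gamma_t$. By (14), its contribution to the drift of $U_t$ is at most
$$\frac{C\delta^2}{\Gamma_t}\big(x|R_1|+y|Q_1|+1\big)\le\frac{C\delta^2}{\Gamma_t}\big(P_t+\gamma_tW_t+1\big).$$
By (15), the total drift is at most $o(N_t/\Gamma_t)+C\delta^2M_tt^{-1/5}$.

Lemma 1 gives $W_t\le Ct$ and $P_t\le C\Gamma_t$ eventually. With (14), this implies $xR_1^2+yQ_1^2\le Ct\Gamma_t$. Thus $\Delta U_t$ has conditional variance at most $C/\gamma_t$, and the martingale part of $U_t$ is $o(N_t)$.

Because $a<1/5$, the sum $\sum_{s\le t}N_s/\Gamma_s$, which has order $t^{(1+3a)/2}\log t$, is $o(t^{4/5})$. Summing the drift and using (15) and (16), we get
$$W_t\le\big(o(1)+C\delta^2M_t\big)t^{4/5}.$$
For small $\delta$ we have $C\delta^2\le1/2$. Hence $M_t$ is almost surely bounded.

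*Step 4: summation by parts.* By (13) and (4), the three sequences
$$\hat g_s(y_s-\mu_s),\qquad\hat g_s(x_s-\mu_s),\qquad\hat g_sx_s(y_s-\mu_s)$$
are the drifts of $R_1-R_2$, $Q_2-Q_1$ and $-R_2$, up to errors $o(N_s/\Gamma_s)$. By Step 3 and Lemma 1, their partial sums are $O(t^{4/5})$, where the implied constant may now be random.

The weights $\varphi(\mu_s)/\hat g_s$ are bounded and have increments $O(1/\Gamma_s)$. Summation by parts bounds each weighted sum by
$$O\Big(t^{4/5}+\sum_{s\le t}s^{4/5}/\Gamma_s\Big)=O(t^{4/5+a})=o(t).$$
This proves the claim for the first two sums. The third follows from $xy-\mu^2=x(y-\mu)+\mu(x-\mu)$. ∎
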